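# Two-term HODLR: the optimal storage exponent for the Laplace kernel in three dimensions is 7/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the cost of giving up the neighbour lists of HODLR3D and using several cluster trees instead. We approximate the Laplace kernel matrix of $N$ quasi-uniform particles in the unit cube by a sum of HODLR matrices, entrywise and to a sufficiently small fixed tolerance. Each summand has non-nested factors and its own cluster tree, common to its rows and columns. In three dimensions, we prove that the least storage is $N^{5/3+o(1)}$ for one summand and $N^{7/6+o(1)}$ for two. The lower bound allows arbitrary orderings of the particles and arbitrary cancellation between the summands. In every dimension $d\ge3$, the optimal exponent for two summands is $2-\frac4d+\frac1{d-1}$. The matching construction uses clusters shaped like Menger sponges. It also shows that $\lceil d/2\rceil+1$ summands suffice for almost linear storage, and this number is minimal for $d=3,4$.

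## 1 Introduction

Hierarchical matrices [5] accelerate $N$-body computations by compressing selected blocks of the kernel matrix. The simplest such format is HODLR [6, 7], which compresses every block between sibling clusters and therefore needs no neighbour lists.

Kandappan, Gujjula and Ambikasaran [1] studied this format for the Laplace kernel in three dimensions. Up to logarithmic factors, they bounded the ranks of face-, edge- and vertex-sharing interactions by $N^{2/3}$, $N^{1/3}$ and $1$. Compressing these interactions gives storage bounds of roughly $N^{5/3}$, $N^{4/3}$ and $N$, respectively. Their HODLR3D format accordingly keeps subdividing face- and edge-sharing pairs.

Later work extends the rank bounds to other kernels and dimensions [2] and to random particles [3], and switches to HODLR at the fine levels of the tree [4]. These works concern a single geometric tree and prove upper bounds.

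We ask how far the admissibility condition can be weakened if the tree is free. We take the weakest condition, that of HODLR, and allow a sum of $k$ such matrices on $k$ different trees. The familiar device of shifted trees [8, 9] gives storage about $N^{2-k/3}$, which reproduces the three exponents above. It is natural to expect that these exponents are optimal. The middle one is not: its correct value is $7/6$.

The article makes three contributions.

- We prove that two HODLR summands need $\Omega(N^{7/6})$ storage in three dimensions, whatever their trees. They therefore never match the almost linear cost of HODLR3D.
- We split any HODLR3D matrix with block ranks at most $p$ exactly into two HODLR matrices of total storage $pN^{7/6+o(1)}$.
- We extend both bounds to all $d\ge3$, and the construction to any number of summands.

The closest earlier results to our lower bound are combinatorial. Every two-colouring of the triangulated $n\times n\times n$ grid has a monochromatic component with $\Omega(n^2)$ vertices [10]. It also has a colour class whose treewidth grows with $n$ [11]. Our topological step is a version of Gromov's filling argument [12], which Karasev [13] applied to colourings of the cube.

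Those results concern adjacent grid points. Interactions between adjacent points cannot account for the exponent $7/6$ (Remark 1), so our argument works at two length scales simultaneously. The construction combines shifted trees with Menger's sponge, in the spirit of nested dissection [14].

### 1.1 Main Result

Let $n\ge2$ be a power of two, $N=n^d$ and $\Lambda=\{0,\dots,n-1\}^d$. As in [1], the particles are *quasi-uniform*: there is one particle $z_x$ in each cube $(x+[0,1)^d)/n$, $x\in\Lambda$. Let
$$K(x,y)=|z_x-z_y|^{2-d}\quad(x\ne y),\qquad K(x,x)=0.$$

Let $M_k(\epsilon)$ be the least total storage of $k$ HODLR matrices whose sum differs from $K$ by at most $\epsilon$ in every entry. Storage is defined in Section 2.3. It also counts the multiplications in the standard matrix-vector product.

> **Storage of sums of HODLR matrices for the Laplace kernel**
>
> **Theorem 1.** Let $d\ge3$, let the particles be quasi-uniform, and put
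> $$\sigma(d,k)=\max\Big\{1,\;2-\frac{2k}{d}+\frac1{d-k+1}\Big\},\qquad 1\le k\le d.$$
>
> **(a)** There are $c,\epsilon_0>0$, depending only on $d$, such that for $k\in\{1,2\}$ and $\epsilon\le\epsilon_0$,
> $$M_k(\epsilon)\ge c\,N^{\sigma(d,k)}.$$
>
> **(b)** For every $\eta>0$ there is $C=C(d,\eta)$ such that for $1\le k\le d$ and $0<\epsilon\le\frac12$,
> $$M_k(\epsilon)\le C\,N^{\sigma(d,k)+\eta}\log^d(1/\epsilon).$$

**Table 1.** Optimal storage exponents. The entry marked $\le$ is only an upper bound.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|
| $d=3$ | $5/3$ | $\mathbf{7/6}$ | $1$ | $1$ |
| $d=4$ | $7/4$ | $4/3$ | $1$ | $1$ |
| $d=5$ | $9/5$ | $29/20$ | $\le17/15$ | $1$ |

### 1.2 Outline of the article

Section 2 describes the formats and relates storage to ranks across cuts. Section 3 proves Theorem 1(a). Section 4 gives the construction and proves Theorem 1(b).

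## 2 Preliminaries

### 2.1 Construction of tree

A *box* is a product of integer intervals, with side lengths counted in points. For $s=1,2,4,\dots,n$, a *cell of side $s$* is a subset of $\Lambda$ of the form $sy+\{0,\dots,s-1\}^d$ with $y\in\mathbb Z^d$. The cells form the balanced $2^d$-tree. Two cells of equal side *touch* if their closed cubes intersect. In particular, a cell touches itself.

The *patch* $Q(G)$ of a cell $G$ is the union of the cells of the same side that touch $G$. We call $G$ its centre. Let $\mathcal Q_s$ be the family of patches whose centres have side $s$, indexed by their centres, and let $\mathcal Q=\bigcup_s\mathcal Q_s$. A patch in $\mathcal Q_s$ is a box with sides at most $3s$.

A set $S$ *splits* $Q$ if $Q$ meets both $S$ and $S^c=\Lambda\setminus S$. A partition splits $Q$ if $Q$ meets at least two of its parts.

### 2.2 $\mathcal H$-matrix and HODLR3D matrix

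Start with the block $\Lambda\times\Lambda$, and subdivide a block $G\times G'$ whenever its cells touch and have side greater than one. This gives the standard $\mathcal H$-matrix partition. HODLR3D is obtained for $d=3$ by also stopping when the cells share only a vertex.

Suppose that all blocks of $\tilde K$, in either partition, have rank at most $p$. The parents of the two cells of a block touch. Grouping the blocks by the parent of the row cell therefore gives
$$\tilde K=\sum_{Q\in\mathcal Q}B_Q,\qquad \operatorname{supp}B_Q\subseteq Q\times Q,\qquad \operatorname{rank}B_Q\le12^dp.\tag{1}$$

We use the standard far-field estimate [2, Lemma 4.1]; see also [5, Chapter 4]. A block of $K$ between non-touching cells of equal side has an approximation of rank $O(\log^d(1/\delta))$ with entrywise error at most $\delta$ times its largest entry. The constant is independent of the level because the kernel is homogeneous.

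Such entries are at most $n^{d-2}$. Hence $K$ has an entrywise $\epsilon$-approximation of the form (1) with
$$p=O(\log^d(N/\epsilon)).\tag{2}$$

### 2.3 HODLR matrix

A *cluster tree* has root $\Lambda$, and each non-leaf node is partitioned into between $2$ and $2^d$ nonempty children. The clusters may be arbitrary sets, and the tree need not be balanced. The HODLR representation of $H$ stores the diagonal leaf blocks densely and each sibling block as a product of two factors. Its storage is
$$\operatorname{mem}(H)=\sum_{I\text{ leaf}}|I|^2+\sum_{\substack{(I,J)\text{ siblings}\\ I\ne J}}(|I|+|J|)\operatorname{rank}H(I,J).$$

For $S\subseteq\Lambda$, put
$$\rho_H(S)=\operatorname{rank}H(S,S^c)+\operatorname{rank}H(S^c,S).$$
If $S\subseteq S'$, then the complement of $S'\setminus S$ is the union of $S$ and $(S')^c$. Separating these two pieces gives
$$\rho_H(S'\setminus S)\le\rho_H(S)+\rho_H(S').\tag{3}$$

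An *ordering* is a bijection $f:\Lambda\to\{1,\dots,N\}$. Its *cuts* are the sets $\{f\le t\}$, $0\le t\le N$. Let $R_f(H)$ be the sum of $\rho_H$ over all cuts.

**Lemma 1.**

(a) For every cluster tree there is an ordering $f$ with $R_f(H)\le2^d\operatorname{mem}(H)$.

(b) For every ordering $f$ and matrix $H$ there is a binary cluster tree with $\operatorname{mem}(H)\le N+O(R_f(H)\log N)$.

*Proof.* (a) Order the children of each node by nondecreasing size, and order $\Lambda$ accordingly. Two siblings $I,J$ lie in an interval of length at most $2^d\max(|I|,|J|)$. The block $H(I,J)$ contributes only to cuts inside that interval, and contributes at most its rank to each. A leaf $I$ contributes at most $|I|$ to each of $|I|-1$ cuts. Sum these contributions.

(b) An interval $I$ with $|I|\ge2$ has at least $|I|/3$ cuts that leave at least a quarter of it on each side. Divide $I$ at the one with least $\rho_H$, and recurse.

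The two sibling blocks are submatrices of the blocks defining $\rho_H$. Their storage is thus at most three times the sum of $\rho_H$ over the cuts inside $I$. Each level therefore costs at most $3R_f(H)$, and there are $O(\log N)$ levels. ∎

## 3 Rank growth across arbitrary cuts

All constants in this section depend only on $d$.

### 3.1 Rank of off-diagonal blocks for the Laplace kernel

We first bound the rank between two arbitrary index sets from below. The proof uses Onsager's device of smearing point charges [15].

**Lemma 2.** There are $c_0,\epsilon_0\in(0,1)$ with the following property. Let $\tilde K$ approximate $K$ entrywise within $\epsilon_0$. Let $X,Y\subseteq\Lambda$ be disjoint, and suppose that $q$ patches of $\mathcal Q_s$ meet both. Then
$$\operatorname{rank}\tilde K(X,Y)\ge c_0\min\{q,(n/s)^{d-1}\}.$$

*Proof.* Put $h=s/n$, and let $D$ be a large integer. Classify the cells of side $s$ by their positions modulo $D+3$. From one class we can select
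$$q'=\big\lceil(D+3)^{-d}\min\{q,h^{1-d}\}\big\rceil\le h^{1-d}$$
of the given patches.

In the $i$th selected patch, choose a particle $\xi_i$ indexed by $X$ and a particle $\zeta_i$ indexed by $Y$. Then $|\xi_i-\zeta_i|\le3\sqrt d\,h$. If two centres differ by $(D+3)v$ cells, with $v\in\mathbb Z^d\setminus\{0\}$, then the regions occupied by their patches are at distance at least $D\|v\|_\infty h$.

Let $A_{ij}=|\xi_i-\zeta_j|^{2-d}$, and let $\tilde A$ be the corresponding submatrix of $\tilde K(X,Y)$.

Spread a unit charge uniformly over the ball of radius $Dh/2$ about each $\xi_i$. Let $P$ be the matrix of their mutual Coulomb energies. It is positive semidefinite, and Newton's theorem gives $P_{ij}=|\xi_i-\xi_j|^{2-d}$ for $i\ne j$ [16, Theorems 9.7 and 9.8]. By scaling, $P_{ii}=C(Dh)^{2-d}$.

Put $\alpha=\frac12(3\sqrt d)^{2-d}$ and
$$P'=P+\operatorname{diag}(A_{ii}-P_{ii}).$$
Since $A_{ii}\ge2\alpha h^{2-d}$, all eigenvalues of $P'$ are at least $\alpha h^{2-d}$ once $D$ is large.

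The matrix $A-P'$ has zero diagonal. The mean value theorem bounds its other entries by $Ch(D\|v\|_\infty h)^{1-d}$. Since $2d-2>d$,
$$\|A-P'\|_F^2\le Cq'h^{4-2d}D^{2-2d}\sum_{v\ne0}\|v\|_\infty^{2-2d}\le C'q'h^{4-2d}D^{2-2d}.$$
Moreover, since $(d-1)/2\le d-2$,
$$\|\tilde A-A\|_F\le\epsilon_0q'\le\epsilon_0\sqrt{q'}\,h^{2-d}.$$
Take $\epsilon_0=\alpha/4$, and fix $D$ so large that
$$\|\tilde A-P'\|_F^2\le\tfrac14q'\alpha^2h^{4-2d}.$$

Applying $\tilde A-P'$ to an orthonormal basis of $\ker\tilde A$ gives
$$\|\tilde A-P'\|_F^2\ge(q'-\operatorname{rank}\tilde A)\,\alpha^2h^{4-2d}.$$
Hence $\operatorname{rank}\tilde A\ge3q'/4$. ∎

The next corollary is the step that rules out cancellation between two summands.

**Corollary 1.** Suppose that $H_1+H_2$ approximates $K$ entrywise within $\epsilon_0$. If $q$ patches of $\mathcal Q_s$ are split by both $S$ and $T$, then
$$\rho_{H_1}(S)+\rho_{H_2}(T)\ge\tfrac{c_0}{2}\min\{q,(n/s)^{d-1}\}.$$

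*Proof.* A subset of $\{0,1\}^2$ on which neither coordinate is constant contains two opposite corners. Thus at least $q/2$ of the patches meet both $X$ and $Y$, for one of the choices
$$(X,Y)=(S\cap T,\;S^c\cap T^c),\qquad (X,Y)=(S\cap T^c,\;S^c\cap T).$$
In either case $\operatorname{rank}H_1(X,Y)\le\rho_{H_1}(S)$ and $\operatorname{rank}H_2(X,Y)\le\rho_{H_2}(T)$. Apply Lemma 2. ∎

### 3.2 Two orderings of a grid

An *edge* of $\Lambda$ is a pair $(x,x+e_a)$, where $e_a$ is a coordinate vector. A *line* is a full axis-parallel row of $n$ points. The following averaging facts are standard, and we include their proofs.

**Lemma 3.**

(a) Suppose that, in each direction, $\varphi:\Lambda\to\mathbb F_2$ is nonconstant on at most $\alpha n^{d-1}$ lines. Then $\varphi$ differs from some constant on at most $d\alpha N$ points.

(b) Let $\omega$ be an $\mathbb F_2$-valued function on the edges, whose sum around a unit square is nonzero for at most $q$ squares. Then there is $g:\Lambda\to\mathbb F_2$ such that $g(x)+g(y)=\omega(x,y)$ on all but $nq$ edges.

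*Proof.* Join $o$ to $x$ by the path that adjusts the coordinates in the order $1,\dots,d$.

(a) For independent uniform $o$ and $x$, each of the $d$ segments lies on a uniformly distributed line of its direction. Hence $\Pr(\varphi(o)\ne\varphi(x))\le d\alpha$. Fix the best $o$.

(b) Let $g_o(x)$ be the sum of $\omega$ along the path. Consider the closed walk formed by the edge $(x,x+e_a)$ and the paths to its ends. Modulo two, it is the boundary of a set of unit squares. These have directions $a,c$ with $c>a$, and base points
$$(x_1,\dots,x_{c-1},t,o_{c+1},\dots,o_d),\qquad t\text{ between }o_c\text{ and }x_c.$$
The required identity can fail on this edge only if one of these squares has nonzero sum.

A fixed square with directions $a<c$ occurs for at most $n^c\cdot n^{d-c+1}=nN$ pairs $(o,x)$. The average over $o$ of the number of failing edges is therefore at most $nq$. ∎

The next lemma is the two-scale filling argument. Condition (i) concerns scale one, whereas condition (ii) may be imposed at any scale $s$.

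**Lemma 4.** Let $\delta=1/(13d^3)$ and $s\in\{1,2,4,\dots,n\}$. Consider chains
$$\emptyset=S_0\subset\dots\subset S_\mu=\Lambda,\qquad\emptyset=T_0\subset\dots\subset T_\nu=\Lambda,$$
and write $I_i=S_i\setminus S_{i-1}$ and $J_j=T_j\setminus T_{j-1}$. The following conditions cannot all hold for all $i,j$.

- (i) At most $\delta n^{d-2}$ patches of $\mathcal Q_1$ are split by both $S_i$ and $T_j$.
- (ii) At most $\delta(n/s)^{d-1}$ patches of $\mathcal Q_s$ meet $I_i$ and are split by $T_j$. The same bound holds for the patches that meet $J_j$ and are split by $S_i$.
- (iii) $|I_i|\le\delta N$.

*Proof.* Suppose that they do. We work modulo two. Let $u_i$ and $v_j$ be the indicator functions of $S_i$ and $T_j$. On an edge $(x,y)$, define
$$\omega_{ij}(x,y)=u_i(x)\big(v_j(x)+v_j(y)\big).$$
The sum of $\omega_{ij}$ around a square vanishes if $u_i$ or $v_j$ is constant on that square. By (i), it is nonzero on at most $d^2\delta n^{d-2}$ squares.

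By Lemma 3(b), there is $g_{ij}$ with $g_{ij}(x)+g_{ij}(y)=\omega_{ij}(x,y)$ outside a set of at most $d^2\delta n^{d-1}$ exceptional edges. For the extreme indices we make the following choices, which have no exceptional edges:
$$g_{0j}=g_{i0}=g_{i\nu}=0,\qquad g_{\mu j}=v_j\quad(j<\nu).\tag{4}$$
Put $h_{ij}=g_{ij}+u_iv_j$. On non-exceptional edges,
$$h_{ij}(x)+h_{ij}(y)=\big(u_i(x)+u_i(y)\big)v_j(y).$$

Now define
$$\varphi_{ij}=g_{ij}+g_{i-1,j}\quad(i\ge1),\qquad\psi_{ij}=h_{ij}+h_{i,j-1}\quad(j\ge1).$$
Apart from at most $2d^2\delta n^{d-1}$ exceptional edges, $\varphi_{ij}$ changes only along edges that start in $I_i$ and are split by $T_j$. Such an edge starts in the centre of a patch counted in (ii).

Each centre meets $s^{d-1}$ lines in each direction. Hence $\varphi_{ij}$ is nonconstant on at most $3d^2\delta n^{d-1}$ lines in each direction. By Lemma 3(a), it equals a constant $\bar\varphi_{ij}$ outside at most $3d^3\delta N$ points. The second part of (ii) gives a constant $\bar\psi_{ij}$ in the same way.

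For $i,j\ge1$, the definitions give
$$\varphi_{ij}+\varphi_{i,j-1}+\psi_{ij}+\psi_{i-1,j}=(u_i+u_{i-1})(v_j+v_{j-1})=\mathbf 1_{I_i\cap J_j}.$$
Since $(12d^3+1)\delta<1$, there is a point outside $I_i$ where all four functions take their constant values. Thus
$$\bar\varphi_{ij}+\bar\varphi_{i,j-1}+\bar\psi_{ij}+\bar\psi_{i-1,j}=0.$$
Summing over $i,j\ge1$ leaves
$$\sum_{i=1}^{\mu}(\bar\varphi_{i0}+\bar\varphi_{i\nu})+\sum_{j=1}^{\nu}(\bar\psi_{0j}+\bar\psi_{\mu j})=0.$$
By (4), every function occurring here is identically zero, except for $\psi_{\mu\nu}\equiv1$. This is a contradiction. ∎

### 3.3 Proof of Theorem 1(a)

By Lemma 1(a), it suffices to bound the sums of cut ranks for arbitrary orderings. We may assume that $n$ is large.

**Case (i): one summand.** Consider a cut $S$ with $N/4\le|S|\le3N/4$. By Lemma 3(a), $S$ splits at least $n^{d-1}/(4d)$ lines in some direction. It therefore splits at least that many patches of $\mathcal Q_1$.

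Lemma 2 gives $\rho_{H_1}(S)\ge c_0n^{d-1}/(4d)$. There are at least $N/2$ such cuts, so their ranks sum to at least $cn^{2d-1}=cN^{\sigma(d,1)}$.

**Case (ii): two summands.** Let $s$ be the power of two with $\frac12n^{1/(d-1)}<s\le n^{1/(d-1)}$. Then $n^{d-2}\le(n/s)^{d-1}$. Set
$$\beta=\frac{\delta}{1+6/c_0},\qquad r=\beta n^{d-2},\qquad\lambda=\lfloor\beta n^{d-1}s\rfloor.$$
Call a cut in the ordering of $H_1$ *light* if its value of $\rho_{H_1}$ is at most $r$, and likewise for $H_2$. The cuts $\emptyset$ and $\Lambda$ are light.

We claim that one ordering has $\lambda$ consecutive cuts that are not light. Otherwise, the light cuts form chains $(S_i)$ and $(T_j)$ with $|I_i|,|J_j|\le\lambda$. We verify the conditions of Lemma 4.

For (i), we have $\rho_{H_1}(S_i)+\rho_{H_2}(T_j)\le2r$. By Corollary 1, the two cuts jointly split at most $4r/c_0\le\delta n^{d-2}$ patches of $\mathcal Q_1$.

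For (ii), a patch that meets $I_i$ is either contained in $I_i$ or split by it. The centres are disjoint, so at most $\lambda/s^d\le\beta(n/s)^{d-1}$ patches are contained in $I_i$. By (3),
$$\rho_{H_1}(I_i)+\rho_{H_2}(T_j)\le3r\le3\beta(n/s)^{d-1}.$$
By Corollary 1, at most $(6\beta/c_0)(n/s)^{d-1}$ patches are split by both $I_i$ and $T_j$. The two counts total at most $\delta(n/s)^{d-1}$. The other half of (ii) is symmetric.

Condition (iii) follows from $\lambda\le\beta N$.

This contradicts Lemma 4 and proves the claim. The cut ranks of one summand therefore sum to at least
$$\lambda r\ge c\,n^{2d-3+1/(d-1)}=c\,N^{\sigma(d,2)}.\qquad∎$$

In three dimensions, the proof finds $\Omega(N^{5/6})$ consecutive cuts, each of rank $\Omega(N^{1/3})$.

## 4 The $k$-term HODLR representation

The upper bound uses only the block structure of the matrix.

**Theorem 2.** Let $d\ge3$, $1\le k\le d$ and $\eta>0$. Every matrix of the form (1), with $p\ge1$, is exactly a sum of $k$ HODLR matrices of total storage at most $C(d,\eta)\,pN^{\sigma(d,k)+\eta}$.

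Together with (2), this proves Theorem 1(b), after powers of $\log N$ are absorbed into $N^\eta$.

Given orderings $f_1,\dots,f_k$, put
$$\operatorname{span}_i(Q)=\max_Qf_i-\min_Qf_i,\qquad \Phi_s=\sum_{Q\in\mathcal Q_s}\min_i\operatorname{span}_i(Q).$$
The representation is built as follows.

**Algorithm 1 (Initialization).**

1. Assign each patch to an ordering in which its span is least.
2. Let $H_i$ be the sum of the $B_Q$ assigned to $f_i$.
3. Build a cluster tree for each $H_i$ by Lemma 1(b).

The matrix $B_Q$ contributes to at most $\operatorname{span}_i(Q)$ cuts of $f_i$, and at most $2\operatorname{rank}B_Q$ to each. Hence
$$\sum_i\operatorname{mem}(H_i)\le kN+O\Big(p\log N\sum_s\Phi_s\Big).\tag{5}$$
It remains to find orderings for which every $\Phi_s$ is small.

### 4.1 Construction of the clusters

Table 2 lists the parameters. Below, $\lesssim$ hides constants that depend only on $d$ and $b$.

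**Table 2.** Notation for this section.

| Symbol | Meaning |
|---|---|
| $b$ | a power of two with $b>2d$, chosen later in terms of $\eta$ |
| $L$ | an integer with $1\le b^L\le n$, chosen later |
| $w_j$ | $nb^{-j}$, for $0\le j\le L$ |
| $\kappa$ | $w_L$, the finest thickness of the clusters |
| $m$ | $d-k+1$ |
| $\gamma$ | $(4d)^d$ |

The *wall at position* $c\in\mathbb Z$, in a given direction, separates the points whose coordinate in that direction is less than $c$ from the others. For $1\le j\le L$ and $1\le i\le k$, put
$$W_{j,i}=w_{j-1}\mathbb Z\pm iw_j,\qquad Z_{j,i}=w_{j-1}\mathbb Z+[-iw_j,\,iw_j).$$
The sets $W_{j,i}$ are pairwise disjoint. Indeed, $W_{j,i}\subseteq w_j\mathbb Z\setminus w_{j-1}\mathbb Z$, and the residues $\pm1,\dots,\pm k$ are distinct modulo $b$.

**Definition 1.** The walls at positions $W_{j,i}$, in all directions, divide $\Lambda$ into *bricks* with sides at most $w_{j-1}$. Let
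$$U_{j,i}=\{x\in\Lambda:\text{ at least }k-1\text{ coordinates of }x\text{ lie in }Z_{j,i}\}.$$
This set is a union of bricks. The partition $\Pi_{j,i}$ has $U_{j,i}$ as one part and the remaining bricks as its other parts. Let $\mathcal P_{j,i}$ be the common refinement of $\Pi_{1,i},\dots,\Pi_{j,i}$, with $\mathcal P_{0,i}=\{\Lambda\}$.

Each step thus detaches bricks and keeps together a thin neighbourhood of the $m$-dimensional skeleton of a grid. Repeating the step leaves sponge-like parts. The first lemma shows that every small box stays whole in at least one of the $k$ families.

**Lemma 5.** Let $Q\subseteq\Lambda$ be a box with sides at most $w_j$. Suppose that $\mathcal P_{j,i}$ splits $Q$ for exactly $a$ values of $i$. Then $Q$ crosses walls at multiples of $w_j$ in at least $a$ directions, and $a\le k-1$.

*Proof.* For each such $i$, choose $j(i)\le j$ such that $\Pi_{j(i),i}$ splits $Q$. Then $Q$ crosses a wall at a position $c_i\in W_{j(i),i}$. These positions are distinct multiples of $w_j$. Since $Q$ crosses at most one such wall in each direction, the directions are distinct.

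Suppose that $a=k$, and let $(j^*,i^*)$ be the lexicographically largest of the pairs $(j(i),i)$. For $i\ne i^*$, the position $c_i$ is within $(i^*-1)w_{j^*}$ of $w_{j^*-1}\mathbb Z$. The corresponding coordinate of every point of $Q$ therefore lies in
$$[c_i-w_{j^*},\,c_i+w_{j^*})\subseteq Z_{j^*,i^*}.$$
This holds in $k-1$ directions, so $Q\subseteq U_{j^*,i^*}$. But $\Pi_{j^*,i^*}$ splits $Q$, which is a contradiction. ∎

The *age* $\ell_{j,i}(x)$ is the largest $\ell\in\{0,\dots,j\}$ such that $x\in U_{j',i}$ for all $j-\ell<j'\le j$. It is constant on each part of $\mathcal P_{j,i}$. The next lemma says that old points are rare and that the parts are nearly $m$-dimensional.

**Lemma 6.**

(a) For $\tau\ge0$,
$$\sum_{x\in\Lambda}b^{\tau\ell_{j,i}(x)}\le(L+1)\gamma^LN\max\{1,(n/\kappa)^{\tau-k+1}\}.$$

(b) Let $A$ be a part of $\mathcal P_{j,i}$ of age $\ell$. If $w\ge w_j$ and $R$ is a box with sides at most $w$, then
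$$|A\cap R|\lesssim\gamma^Lw_j^d\min\{w/w_j,\,b^\ell\}^m.$$

*Proof.* Membership of $x$ in $U_{j,i}$ depends only on its $j$th digit vector $\lfloor x/w_j\rfloor\bmod b$. The number of digit vectors that give membership is at most
$$\binom d{k-1}(2k)^{k-1}b^{d-k+1}\le\gamma b^m.$$

(a) For uniform $x\in\Lambda$, the digit vectors are independent and uniform. Thus at most $N\gamma^\ell b^{-(k-1)\ell}$ points have age $\ell$. Sum over $\ell\le L$.

(b) The set $A$ lies in a box with sides at most $b^{\ell+1}w_j$. If $\ell<j$, take the brick of $\Pi_{j-\ell,i}$ containing it, and otherwise take $\Lambda$.

Let $r\le\ell$ be the largest integer with $b^rw_j\le w$. Then $A\cap R$ lies in a box with sides at most $b^{r+1}w_j$. It therefore meets at most $(b+1)^d$ cells of side $b^rw_j$.

Within each such cell, a point of $A$ has at most $\gamma b^m$ choices for each of its digit vectors $j-r+1,\dots,j$. So the cell contains at most $(\gamma b^m)^rw_j^d$ points of $A$. ∎

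### 4.2 Construction of the orderings

Choose $\theta_1,\dots,\theta_k$ independently and uniformly from $\Lambda$. Define $f_i$ in two stages.

1. Arrange the parts of the nested partitions $\mathcal P_{0,i},\dots,\mathcal P_{L,i}$ so that every part is an interval.
2. Inside each part of $\mathcal P_{L,i}$, sort the points $x$ by the position of $x+\theta_i$ in a depth-first traversal of the $2^d$-tree on $\{0,\dots,2n-1\}^d$.

Call the cells of the latter tree, translated by $-\theta_i$, the *$i$-shifted cells*. The intersection of a part of $\mathcal P_{L,i}$ with an $i$-shifted cell is an interval of $f_i$.

### 4.3 Proof of Theorem 2

Put $\Gamma=\gamma^{2L}\log^2N$.

**Case (i): large patches, $3s>\kappa$.** If $3s>n$, there are $O(1)$ patches and $\Phi_s\lesssim N$. Otherwise, let $j$ be the largest index with $w_j\ge3s$. Then $j<L$, so $w_j<3bs$.

By Lemma 5, each patch $Q(G)\in\mathcal Q_s$ lies in a part $A$ of some $\mathcal P_{j,i}$. Let $\ell$ be the age of $A$. Lemma 6(b), with $R=\Lambda$, gives
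$$\operatorname{span}_i(Q(G))\le|A|\lesssim\gamma^Ls^db^{m\ell}=\gamma^L\sum_{x\in G}b^{m\ell_{j,i}(x)}.$$
The centres $G$ partition $\Lambda$. Summing over them and over $i$, and applying Lemma 6(a) with $\tau=m$, we obtain
$$\Phi_s\lesssim\Gamma N\max\{1,(n/\kappa)^{d-2k+2}\}.\tag{6}$$

**Case (ii): small patches, $3s\le\kappa$.** Fix a cell $F$ of side $\kappa$. All walls are at multiples of $\kappa$, so $F$ lies in a single part $A_i$ of each $\mathcal P_{L,i}$. Let $\ell(F)$ be the largest age of these $k$ parts. Let $V(w)$ be the maximum of $|A_i\cap R|$ over all $i$ and all boxes $R$ with sides at most $w$.

Consider $Q\in\mathcal Q_s$ with centre in $F$, and suppose that exactly $a$ of the partitions $\mathcal P_{L,i}$ split it. By Lemma 5, $a\le k-1$, and the centre is first or last in $F$ in at least $a$ directions. There are $O((\kappa/s)^{d-a})$ such patches.

For each of the other $k-a$ indices we have $Q\subseteq A_i$. Let $w(Q)$ be the least side of an $i$-shifted cell containing $Q$, over those indices. Then
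$$\min_i\operatorname{span}_i(Q)\le V(w(Q)).$$
If $w(Q)=w$, then all $k-a$ shifted grids of side $w/2$ split $Q$. By independence, this has probability at most $(6ds/w)^{k-a}$.

Let $w$ run over $2,4,\dots,2n$. Since $s^{k-d}\le1$, the expected contribution of $F$ to $\Phi_s$ is at most a constant times
$$\sum_{a=0}^{k-1}\sum_w\Big(\frac\kappa s\Big)^{d-a}\Big(\frac sw\Big)^{k-a}V(w)\le\kappa^{d-k}\sum_{a=0}^{k-1}\sum_w\Big(\frac\kappa w\Big)^{k-a}V(w).$$

For $w\le\kappa$, the bound $V(w)\le w^d$ shows that each term of the last double sum is at most $\kappa^d$. For $w>\kappa$, we use $k-a\ge1$ and Lemma 6(b):
$$\Big(\frac\kappa w\Big)^{k-a}V(w)\lesssim\frac\kappa w\,\gamma^L\kappa^d\min\{w/\kappa,b^{\ell(F)}\}^m\le\gamma^L\kappa^db^{(m-1)\ell(F)}.$$
Finally,
$$\sum_F\kappa^db^{(m-1)\ell(F)}\le\sum_i\sum_{x\in\Lambda}b^{(m-1)\ell_{L,i}(x)}.$$
Lemma 6(a), with $\tau=m-1$, now gives
$$\mathbb E\,\Phi_s\lesssim\Gamma N\kappa^{d-k}\max\{1,(n/\kappa)^{d-2k+1}\}.\tag{7}$$

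**Choice of parameters.** We have $\gamma^{2L}\le n^{2\log\gamma/\log b}$, and $\gamma$ does not depend on $b$. Fix $b$ so large that $\gamma^{2L}\le N^{\eta/2}$.

If $2k\ge d+2$, choose $L$ so that $1\le\kappa<b$. Both (6) and (7) are then $\lesssim\Gamma N$.

If $2k\le d+1$, choose $L$ so that $n^{1/m}\le\kappa<bn^{1/m}$. Then $\kappa^{d-k}\lesssim n/\kappa$. Since $d-2k+2=2m-d$, both bounds are
$$\lesssim\Gamma N\,n^{(1-1/m)(2m-d)}=\Gamma\,n^{2(d-k)+d/m}=\Gamma N^{\sigma(d,k)}.$$

Sum over the $O(\log N)$ values of $s$, and fix shifts for which $\sum_s\Phi_s$ is at most its expectation. Substitution in (5) proves the theorem. ∎

**Remark 1.** Let $d=3$, and consider a matrix that couples only touching cells of side one. Taking its rows separately gives a decomposition (1) that uses only $\mathcal Q_1$. By (7), with $k=2$ and $4\le\kappa<4b$, it is a sum of two HODLR matrices with storage $O(N^{1+\eta})$. The near field alone is therefore almost linear. The exponent $7/6$ arises from its competition with interactions at a distance of about $\sqrt n$ grid spacings.

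## 5 Conclusions

For the Laplace kernel on quasi-uniform particles and a small fixed entrywise tolerance, we determined the optimal storage exponent for every fixed number of HODLR summands in dimensions three and four. In three dimensions, no choice of tree improves the exponent $5/3$ reported for HODLR in [1]. A second tree lowers it to exactly $7/6$, which is below the $4/3$ suggested by edge-sharing ranks but short of almost linear cost.

The results are asymptotic. The constants in the construction are large, and we make no claim about performance at practical sizes. The lower bounds concern non-nested factors and trees common to rows and columns.

For $d\ge5$ and $3\le k\le(d+1)/2$, we have only the upper bound. The proof of Corollary 1 does not extend to three sets: no coordinate is constant on $\{000,011,101,110\}$, yet this set contains no opposite pair. Whether $\lceil d/2\rceil+1$ summands are necessary for almost linear storage when $d\ge5$ is left open.
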